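\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{problem}{\sc Problem}[section]
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}
\newcommand{\Jopt}{J_{mM}}
\newcommand{\Jaff}{J_{\mathrm{aff}}}
\newcommand{\Jlp}{J_{\mathrm{AARC}}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{Suboptimality of Affine Policies in Multi-stage\\ Robust Optimization with Lead Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bertsimas, Iancu and Parrilo proved that affine policies, even with affine upper bounds in
place of the costs, solve the one-dimensional min-max inventory problem with interval demands,
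provided that orders arrive immediately. We show that a lead time of $\ell$ periods destroys
both parts of this result. There are time-invariant instances, with nonnegative orders, no
ordering cost and a convex three-piece inventory cost, on which every affine policy costs
$\Omega(\sqrt{\ell})$ times the optimum. We prove a matching $O(\sqrt{\ell})$ bound for every
horizon and all nonnegative convex costs, provided that there are no ordering costs or that the
demand intervals shrink by at most a constant factor within one lead time. When the costs are
also replaced by affine bounds, the worst ratio for nonnegative convex costs is $\Theta(\ell)$,
without either proviso. In the presence of state constraints, polynomial policies of degree $d$
can still lose a factor $\Omega(\sqrt{\ell}/d)$.
\end{abstract}

\section{Introduction.}

Multi-stage robust problems are usually solved by restricting the decisions to be affine in the
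observed disturbances, and bounding each convex cost by a further affine function. The resulting
model is the affinely adjustable robust counterpart (AARC) of \cite{BGGN04}. It has been widely
used in inventory and supply chain management \cite{BGNV05,BGS09}, and one of its main
justifications is that it is exact for the basic single-item model. That model has immediate
deliveries. We ask how much of the guarantee survives when orders take time to arrive, and so we
consider the following problem.

\begin{problem}\label{prob}
Fix a horizon $T$, an integer lead time $\ell\ge0$ and an initial inventory position $p_1$. The
demands satisfy $w_t\in[\lo w_t,\hi w_t]$ for $t=1,\dots,T+\ell$, with widths
$\omega_t=\hi w_t-\lo w_t>0$. In period $k\le T$, having observed $w_1,\dots,w_{k-1}$, we order
$u_k\in[L_k,U_k]$, where the bounds may be infinite. Set
\begin{equation}\label{eq:dyn}
 y_k=p_k+u_k,\qquad p_{k+1}=y_k-w_k,\qquad x_k=y_k-(w_k+\dots+w_{k+\ell}).
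\end{equation}
The objective is to minimize the worst-case value of
\[
 \sum_{k=1}^T\big[\,c_k(u_k)+h_k(x_k)\,\big],
\]
where $c_k:[L_k,U_k]\to[0,\infty)$ and $h_k:\R\to[0,\infty]$ are closed convex functions.
\end{problem}

Here $y_k$ is the inventory position after ordering, and $x_k$ is the net inventory at the end of
period $k+\ell$, in which the order arrives. As is customary, the inventory costs of the first
$\ell$ periods are omitted, since no order can affect them. Infinite values of $h_k$ express state
constraints.

Let $\Jopt$ be the infimum of the worst-case cost over all policies, and $\Jaff$ the infimum over
policies affine in the observed demands. Let $\Jlp$ be the infimum when, in addition, every cost
term is replaced by an affine function of the demands that dominates it. Then
$\Jopt\le\Jaff\le\Jlp$. For piecewise affine costs, $\Jlp$ is the value of a compact linear
program.

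For $\ell=0$, linear $c_k$ and coercive $h_k$, Bertsimas, Iancu and Parrilo \cite{BIP10} proved
that the three values coincide. They also found a gap of a few percent when cumulative orders are
constrained. Iancu, Sharma and Sviridenko \cite{ISS13} related the theorem to supermodularity and
extended it to convex ordering costs. Later work has studied the sparsity of optimal affine
policies \cite{LS22} and their optimality in distributionally robust control \cite{MP26}.
Polynomially large gaps are known for problems with high-dimensional decisions and uncertainty
sets other than boxes \cite{BG12,TWS22}. Robust inventory models with lead times have been treated
computationally, for instance in \cite{BGS09,TY17}. We are not aware of an earlier bound, in
either direction, on the loss of affine policies as a function of the lead time.

One might expect no loss at all, since in the classical stochastic model a lead time is removed by
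passing to the inventory position \cite{KS58}. Our main result is that the worst-case model
behaves differently. Affine policies are already suboptimal for $\ell=1$. Their loss can grow like
$\sqrt\ell$, and that of the AARC like $\ell$, even for time-invariant data. Both rates are tight
for demand intervals of equal width, and more generally under the conditions of
Theorem~\ref{thm:upper}.

Section~\ref{sec:prelim} explains why the classical reduction fails and lists some elementary
properties. Section~\ref{sec:main} states the results. Sections~\ref{sec:lower}
and~\ref{sec:upper} prove the lower and the upper bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries.}\label{sec:prelim}

We call $w_k,\dots,w_{k+\ell}$ the \emph{window} of period $k$. With independent demands and
expected costs, each $h_k$ can be averaged over its own window. The analogous step here would be
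to maximize each $h_k$ over its own window. However, the windows overlap, and the adversary must
use one demand sequence for all of them. A controller who sees a high demand can prepare for more
high demands. To punish this forecast the adversary has to switch to low demands, and it thereby
gives up the shortages that it was building in the preceding $\ell$ windows. Forecasting is
therefore useful, although the uncertainty set is a box.

A demand is \emph{low} or \emph{high} if it equals the corresponding endpoint of its interval. A
scenario is \emph{extreme} if every demand is low or high. We use three standard properties.

\begin{itemize}
\item[\textbf{P1}] A feasible policy defined on the extreme scenarios, with cost at most $V$,
extends to all scenarios with cost at most $V$. Indeed, round the demands independently to
endpoints, preserving their means, and place the expected order. Jensen's inequality gives the
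claim.
\item[\textbf{P2}] The cost of an affine policy is convex in the scenario, so it is maximized at
an extreme scenario.
\item[\textbf{P3}] We can write $h_k=\max\{f_k,g_k\}$, where $f_k$ and $g_k$ are nonnegative,
closed and convex, $f_k$ is nondecreasing, and $g_k$ is nonincreasing. To obtain them, make $h_k$
constant on one side of a minimizer. If there is no minimizer, $h_k$ is monotone and the other
function can be zero.
\end{itemize}

\section{The Price of a Lead Time.}\label{sec:main}

For an integer $m\ge1$, let $\mathcal I(m)$ be the instance of Problem~\ref{prob} with
$p_1=\ell(m+1)$ and the time-invariant data
\begin{equation}\label{eq:inst}
 w_t\in[1,m+1],\qquad u_k\ge0,\qquad c_k=0,\qquad h_k(x)=\max\{-mx,\;0,\;x-\ell m\}.
\end{equation}
Thus backlog costs $m$ per unit, the first $\ell m$ units of stock are stored for free, and any
further unit costs $1$.

\begin{theorem}\label{thm:lower}
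The following hold, and $0<\Jopt<\infty$ in each case.
\begin{enumerate}
\item[(i)] Let $\ell\ge3$, $T\ge\ell+1$ and $m=\lfloor\sqrt{\ell+1}\rfloor-1$. On $\mathcal I(m)$,
\[
 \Jaff\ \ge\ \frac{m}{18}\,\Jopt\ \ge\ \frac{\sqrt\ell-2}{18}\,\Jopt .
\]
\item[(ii)] Let $\ell\ge1$ and let $T$ be a multiple of $\ell+1$. On $\mathcal I(1)$,
\[
 \Jlp\ \ge\ \frac{\ell+1}{2}\,\Jaff .
\]
\item[(iii)] Let $d\ge1$ and $T=\ell+1$, and suppose that
$\nu=\lfloor\sqrt{(\ell+1)/8}\,/d\rfloor\ge1$. Put $m=8d^2\nu$ and add the constraints
$-m\le x_k\le(\ell+1)m$ to $\mathcal I(m)$. Every policy whose orders are polynomials of degree at
most $d$ in the demands has worst-case cost at least $(\nu/12)\,\Jopt$.
\item[(iv)] There is an instance with $\ell=1$, $T=3$, nonnegative orders, no ordering cost, and
newsvendor costs with time-varying rates, for which $\Jopt=11$ and $\Jaff\ge11.5$.
\end{enumerate}
\end{theorem}

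For the upper bounds, let
\[
 \kappa=\max\{\omega_s/\omega_t:\ s\le t\le s+\ell\}\ \ge 1
\]
be the largest factor by which a demand interval shrinks within one lead time. In particular,
$\kappa=1$ when the widths are constant or nondecreasing.

\begin{theorem}\label{thm:upper}
Every instance of Problem~\ref{prob} satisfies:
\begin{enumerate}
\item[(i)] $\Jlp\le16\,(\ell+1)\,\Jopt$;
\item[(ii)] $\Jaff\le256\sqrt{(\ell+1)(2+\log_2\kappa)}\;\Jopt$;
\item[(iii)] $\Jaff\le256\sqrt{\ell+1}\;\Jopt$, if $c_k=0$ for all $k$.
\end{enumerate}
\end{theorem}

The two conclusions of \cite{BIP10} therefore deteriorate at different rates.
\begin{itemize}
\item \emph{Affine policies.} The worst ratio $\Jaff/\Jopt$ is $\Theta(\sqrt\ell)$ on each of three
classes: time-invariant instances, instances with $\kappa$ at most a fixed constant, and instances
without ordering costs.
\item \emph{Affine costs.} The worst ratio $\Jlp/\Jopt$ over all instances is $\Theta(\ell)$. By
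Theorem~\ref{thm:lower}(ii), a loss of this order can come from the affine cost bounds alone.
\end{itemize}
The proof of Theorem~\ref{thm:lower}(i) also covers all separable policies
$u_k=\sum_{t<k}\phi_{k,t}(w_t)$, with arbitrary functions $\phi_{k,t}$. Part (iii) shows that, with
state constraints, polynomial policies \cite{BIP11} need degree $\Omega(\sqrt\ell)$ to guarantee a
constant ratio.

\section{Proof of the Lower Bounds.}\label{sec:lower}

In $\mathcal I(m)$, stock can be added at once, but it drains slowly when demand is low. A good
policy raises its position after a single high demand and then lets it decay. An affine policy
responds to upward and downward steps in demand by opposite amounts. Since it cannot come down
quickly, it cannot go up quickly either.

\subsection{A Nonlinear Policy.}

Put $z_k=y_k-(\ell+1)-\ell m$. On an extreme scenario with $j$ high demands in the window,
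$x_k=z_k+m(\ell-j)$. Hence
\begin{equation}\label{eq:cases}
 h_k(x_k)\ge z_k^+\ \text{ if the window is all low},\qquad
 h_k(x_k)\ge m(m-z_k)^+\ \text{ if it is all high}.
\end{equation}
If $0\le z_k\le m$, these are equalities and every other extreme window has zero cost. Applied to
period 1, \eqref{eq:cases} gives $\Jopt>0$. The constraint $u_{k+1}\ge0$ reads
\begin{equation}\label{eq:drain}
 z_{k+1}\ge z_k-w_k .
\end{equation}

\begin{lemma}\label{lem:nonlinear}
Let $z_1=0$. Let $z_{k+1}=m$ if $w_k$ is high, and $z_{k+1}=(z_k-1)^+$ if $w_k$ is low. This policy
is feasible and costs at most $m^2\lceil T/(\ell+1)\rceil$ on every extreme scenario.
\end{lemma}

\begin{proof}
We have $u_1=1$ and $0\le z_k\le m$, and \eqref{eq:drain} holds. Consider at most $\ell+1$
consecutive periods. Their windows have a demand in common.

If that demand is high, only periods with all-high windows incur a cost. These windows overlap, so
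the periods are consecutive. Each of them except the first follows a high demand and has $z_k=m$.
The total cost is at most $m^2$.

If the common demand is low, only periods with all-low windows incur a cost. They are again
consecutive, and along them $z_k$ falls by one per period until it reaches zero. The total cost is
at most $m(m+1)/2\le m^2$.
\end{proof}

By \textbf{P1}, $\Jopt\le m^2\lceil T/(\ell+1)\rceil$.

\subsection{Affine Policies.}

Let $\uparrow_s$ be the scenario that is low before period $s$ and high from $s$ on. Let
$\downarrow_s$ be the scenario that is high before $s$ and low from $s$ on. For a given policy,
write $a_k$ and $b_k$ for the values of $z_k$ on the all-low and the all-high scenario.

\begin{lemma}\label{lem:affine}
Let $n=\ell+1$ and $m=\lfloor\sqrt n\rfloor-1\ge1$. For any initial position, every feasible affine
policy for $\mathcal I(m)$ pays at least $m^3/6$ in periods $1,\dots,n$ on some extreme scenario.
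\end{lemma}

\begin{proof}
Let $C$ be the largest such cost. The constant scenarios and \eqref{eq:cases} give
\[
 \sum_{k\le n}a_k^+\le C,\qquad b_k\ge m-C/m\quad(k\le n).
\]
By \eqref{eq:drain}, $z_{s+r}(\downarrow_s)\ge b_s-r$. For $s\le n-m+1$, summing over
$r=0,\dots,m-1$ gives $C\ge m(b_s-m)$. Therefore
\begin{equation}\label{eq:b}
 |b_s-m|\le C/m\qquad(s\le n-m+1).
\end{equation}
The demand vectors $\uparrow_s$ and $\downarrow_s$ have the same sum as the two constant
scenarios. As $z_{s+r}$ is affine,
\begin{equation}\label{eq:par}
 z_{s+r}(\uparrow_s)=a_{s+r}+b_{s+r}-z_{s+r}(\downarrow_s)\le a_{s+r}+(b_{s+r}-b_s)+r .
\end{equation}
Put $K=n-2m$, so that $K\ge m^2$. For $0\le r<m$, \eqref{eq:b} gives
\[
 \sum_{s=1}^K(b_{s+r}-b_s)=\sum_{j=1}^r(b_{K+j}-b_j)\le\frac{2rC}{m}.
\]
On $\uparrow_s$ the policy pays at least $m\sum_{r=0}^{m-1}(m-z_{s+r}(\uparrow_s))$. Averaging over
$s=1,\dots,K$ and using \eqref{eq:par}, we obtain
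\[
 C\ \ge\ m\sum_{r=0}^{m-1}\Big(m-r-\frac CK-\frac{2rC}{mK}\Big)
  \ \ge\ \frac{m^3}2-\frac{2m^2C}{K}\ \ge\ \frac{m^3}2-2C .\qedhere
\]
\end{proof}

Affinity was used only for the equality in \eqref{eq:par}, which holds for every separable policy.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
The $T+\ell$ demands contain $q=\lfloor(T+\ell)/(2\ell+1)\rfloor\ge1$ disjoint stretches of length
$2\ell+1$. Each stretch contains the windows of its first $\ell+1$ periods. Once the earlier demands
are fixed, the policy is affine in the remaining ones. We may thus apply Lemma~\ref{lem:affine} to
the stretches in turn, which gives $\Jaff\ge qm^3/6$. Moreover,
$T<q(2\ell+1)+\ell+1\le3q(\ell+1)$, so $\Jopt\le3qm^2$.
\end{proof}

\subsection{Affine Costs.}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
For $m=1$, the policy of Lemma~\ref{lem:nonlinear} is $z_{k+1}=w_k-1$, which is affine. By
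\textbf{P2}, $\Jaff\le T/(\ell+1)$.

Now take any affine policy and affine bounds $\zeta_k(w)\ge h_k(x_k)$. Let $w^\circ$ be the center
of the box. Modify $w^\circ$ in the window of period $k$, once to all high and once to all low.
These two scenarios have the same $z_k$, and their midpoint is $w^\circ$. By \eqref{eq:cases},
\[
 \zeta_k(w^\circ)\ge\tfrac12\big[(1-z_k)+z_k\big]=\tfrac12 .
\]
Summing over $k$ gives $\Jlp\ge T/2$.
\end{proof}

\subsection{Polynomial Policies.}

We replace \eqref{eq:par} by symmetrization and Markov's inequality, following the argument by which
Nisan and Szegedy \cite{NS94} bound block sensitivity in terms of degree. Markov's inequality says
that a polynomial $P:[0,1]\to[0,m]$ of degree at most $d$ satisfies $|P'|\le d^2m$ on $[0,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Let $n=\ell+1$, and note that $m\nu\le n$. The state constraints are equivalent to $0\le z_k\le m$.
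The policy of Lemma~\ref{lem:nonlinear} satisfies them, so $\Jopt\le m^2$.

Take a policy of degree at most $d$ with worst-case cost $C<\infty$. Some period $k>n/2$ has
$a_k\le2C/n$. For $j=1,\dots,4d^2$, put $s_j=k-j\nu$, so that $s_j\ge k-m/2\ge1$. On
$\uparrow_{s_j}$, some period $s_j+r_j$ with $0\le r_j<\nu$ costs at most $C/\nu$. In that period
$z\ge m-C/(m\nu)$. The sets $S_j=\{s_j,\dots,s_j+r_j-1\}$ are disjoint. If the demands are high on
$S_j$ and low elsewhere, then \eqref{eq:drain} gives $z_k\ge m/2-C/(m\nu)$.

Make each $S_j$ entirely high with probability $t$, independently, and leave all other demands low.
Then $P(t)=\E z_k$ is a polynomial of degree at most $d$ with values in $[0,m]$. Its derivative at
zero is the sum of the changes in $z_k$ caused by the individual sets $S_j$. Hence
\[
 d^2m\ \ge\ P'(0)\ \ge\ 4d^2\Big(\frac m2-\frac C{m\nu}-\frac{2C}n\Big)
 \ \ge\ 4d^2\Big(\frac m2-\frac{3C}{m\nu}\Big),
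\]
and so $C\ge m^2\nu/12$.
\end{proof}

\subsection{A Counterexample with Lead Time One.}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iv)]
Let $p_1=0$, let $w_t=10+\sigma_t$ with $\sigma_t\in[-1,1]$, and take
\[
 h_1(x)=|x|,\qquad h_2(x)=\max\{x,-3x\},\qquad h_3(x)=4|x| .
\]
Write $z_k=y_k-20$, so that $x_k=z_k-\sigma_k-\sigma_{k+1}$. On extreme scenarios, use $z_1=0$ and
$z_2=1+\sigma_1$. Use $z_3=3/4$ if $(\sigma_1,\sigma_2)=(-1,1)$, and $z_3=-1/4$ otherwise. All orders
are positive. The worst last demand is $\sigma_4=\sigma_3$, and then the three costs are
\[
\begin{array}{c|cccc}
(\sigma_1,\sigma_2)&(1,1)&(1,-1)&(-1,1)&(-1,-1)\\\hline
\sigma_3=1&2+0+9&0+2+9&0+6+5&2+0+9\\
\sigma_3=-1&2+2+7&0+4+7&0+0+11&2+2+7
\end{array}
\]
By \textbf{P1}, $\Jopt\le11$.

On the eight extreme scenarios with $\sigma_4=\sigma_3$, the multiplier
$\lambda=\sigma_2+\sigma_3+\sigma_2\sigma_3$ lies in $\{-1,3\}$. The cost of any policy is thus at
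least
\[
 \Lambda=\sigma_2(\sigma_1+\sigma_2-z_1)+\lambda(\sigma_2+\sigma_3-z_2)+4\sigma_3(2\sigma_3-z_3).
\]
Under the uniform distribution $\E\Lambda=1+2+8$, so $\Jopt=11$. Suppose now that the policy is
affine, with $z_2=\alpha+\beta\sigma_1$. In the multilinear expansion of $\Lambda$, the coefficient
of $\sigma_1\sigma_2$ is $1-\beta$ and that of $\sigma_1\sigma_2\sigma_3$ is $-\beta$. The function
$1+\frac12\sigma_1\sigma_2(1-\sigma_3)$ is a probability density with respect to the uniform
distribution. Under it, $\Lambda$ has mean $11+\frac12(1-\beta+\beta)=11.5$.
\end{proof}

\section{Proof of the Upper Bounds.}\label{sec:upper}

We first reduce the horizon to $\ell+1$ periods. We then cut these periods into blocks, and build
two affine policies on each block, one prepared for low demand and one for high demand. The two
have the same linear part, so they can be blended according to a forecast without losing affinity.
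Each block costs a constant multiple of the optimum. A wrong forecast can be expensive throughout
its block, but we choose the forecasts so that few of them can be punished on one scenario.
Balancing the number of blocks against their length gives the square root.

After translating the orders and the arguments of the costs, we assume that $w_t\in[0,\omega_t]$.
We put $w_0=\omega_0=0$ and $y_0=p_1$. The substitution $w_t\mapsto\omega_t-w_t$,
$y_k\mapsto-y_k$, $u_k\mapsto\omega_{k-1}-u_k$ preserves the form of the problem. It exchanges low
with high and the roles of $f_k$ and $g_k$. This is the symmetry invoked below.

\subsection{Reduction to a Single Lead Time.}

A \emph{short problem} is an instance with $n\le\ell+1$ periods, in which $p_1$ is chosen by the
adversary from a compact interval $P$ and is observed, and $p_{n+1}$ is required to lie in an
interval $P'$. In an extreme scenario, $p_1$ is an endpoint of $P$. Affine policies are affine in
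$p_1$ and the demands jointly.

\begin{lemma}\label{lem:local}
Suppose that a policy $\pi$ for Problem~\ref{prob} has worst-case cost $J<\infty$. Divide the
horizon into epochs of $\ell+1$ periods, the last possibly shorter. There are compact intervals
$P_1=\{p_1\},P_2,\dots$ and numbers $V_e$ with $\sum_eV_e\le8J$, such that the short problem from
$P_e$ to $P_{e+1}$ on epoch $e$ has a policy that is feasible and costs at most $V_e$ on every
extreme scenario.
\end{lemma}

\begin{proof}
We construct a random extreme scenario, epoch by epoch. At the start of an epoch, the probability
space is partitioned into events Low and High, of probability $1/8$ each, and Free and Busy, of
probability $3/8$ each. On Low, the demands are low during the epoch and the $\ell$ periods after
it. On High, they are high. On Busy, they complete a sequence chosen in the previous epoch and are
otherwise arbitrary. On Free, only the past demands have been fixed. The first partition is
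arbitrary.

Define a policy $\tilde\pi$ for the epoch as follows. For each continuation of the demands, average
over Free the orders that $\pi$ would place if the past were followed by that continuation. Its
initial position is the mean position on Free. Choose three extreme demand sequences for the epoch
and the following $\ell$ periods:
\begin{enumerate}
\item one that maximizes the cost of $\tilde\pi$;
\item one that maximizes its position at the start of the next epoch, and is low from then on;
\item one that minimizes this position, and is high from then on.
\end{enumerate}
Split Free, independently of the past, into events $F_1,F_2,F_3$ of probability $1/8$, and use these
sequences on them.

Of Low and $F_2$, the one with the larger mean position at the start of the next epoch becomes the
next Low. Of High and $F_3$, the one with the smaller mean becomes the next High. The other two,
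together with $F_1$, become Busy, and the old Busy becomes Free. These rules are consistent with
all the demands prescribed so far.

Let $P_e$ extend from the mean initial position of epoch $e$ on High to that on Low. The interval
$P_{e+1}$ contains every final position of $\tilde\pi$, so it is nonempty. Let $V_e$ be eight times
the expected cost of $\pi$ in epoch $e$. Then $\sum_eV_e\le8J$. Denote the mean trajectories on Low
and High by superscripts $L$ and $H$. By Jensen's inequality on $F_1$, Low and High, $V_e$ is at
least the worst-case cost of $\tilde\pi$ plus the costs of these two trajectories.

Given an initial position in $P_e$, simulate $\tilde\pi$ on the actual demands. Order the point of
$\operatorname{conv}\{\tilde u_k,u_k^L,u_k^H\}$ that brings $y_k$ closest to $\tilde y_k$. Initially
$p_k\le\max\{\tilde p_k,p^L_k\}$. Whenever this holds, either $y_k\le\tilde y_k$ or the smallest of
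the three orders is used, so $y_k\le\max\{\tilde y_k,y_k^L\}$. Subtracting demands gives
\[
 p_{k+1}\le\max\{\tilde p_{k+1},p^L_{k+1}\},\qquad x_k\le\max\{\tilde x_k,x_k^L\}.
\]
The symmetric lower bounds hold with $H$. Thus the final position lies in $P_{e+1}$, and every order
and net inventory lies in the convex hull of the corresponding three. The costs are convex and
nonnegative, so their total is at most $V_e$.
\end{proof}

It remains to prove the following.

\begin{proposition}\label{prop:short}
Suppose that a short problem has a policy $\pi$ that is feasible and costs at most $V<\infty$ on
every extreme scenario. For each of the following properties, there is a feasible affine policy that
has it on all scenarios:
\begin{enumerate}
\item[(i)] each of the $2n$ cost terms is at most $V$;
\item[(ii)] the cost is at most $32\sqrt{n(2+\log_2\kappa)}\,V$;
\item[(iii)] the cost is at most $32\sqrt n\,V$, provided that all $c_k$ vanish.
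\end{enumerate}
\end{proposition}

The terminal constraint says that $y_n$ lies in a fixed interval. It is therefore met whenever $y_n$
lies between two values that it takes under $\pi$.

\subsection{Affine Policies in Tubes.}

We use a scalar version of the target tubes of \cite{BR71}. Fix compact order intervals
$[\lo u_k,\hi u_k]\subseteq[L_k,U_k]$. A sequence $(A_k)$ is a \emph{ceiling}, and $(B_k)$ is a
\emph{floor}, if
\[
 A_{k+1}\ge A_k+\lo u_{k+1},\qquad B_{k+1}\le B_k-\omega_k+\hi u_{k+1}.
\]
Both classes are closed under pointwise maxima and minima. Along a trajectory with orders in these
intervals, the positions $y_k$ form a ceiling while demand is low, and a floor while it is high.

\begin{lemma}\label{lem:tube}
Let $B\le A$ be a floor and a ceiling on periods $s,\dots,t$. Let $p_s$ range over
$[\lo p,\hi p]$, where $\hi p+\lo u_s\le A_s$ and $\lo p+\hi u_s\ge B_s$. There is a policy
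$u_k=\alpha_k-\beta_kp_k$ with $u_k\in[\lo u_k,\hi u_k]$ and $y_k\in[B_k,A_k]$ on all scenarios. The
gains $\beta_k$ do not depend on $A$ or $B$.
\end{lemma}

\begin{proof}
Let $\lambda=\hi p-\lo p$ and $\rho=\hi u_s-\lo u_s$. If $\lambda>\rho$, use the affine map with
$\lo p\mapsto\hi u_s$ and $\hi p\mapsto\lo u_s$. Then $\beta_s=\rho/\lambda$, and $y_s$ ranges over
$[\lo p+\hi u_s,\hi p+\lo u_s]\subseteq[B_s,A_s]$. If $\lambda\le\rho$, the intervals
$[\hi p+\lo u_s,\lo p+\hi u_s]$ and $[B_s,A_s]$ have a common point $y$, and we use $u_s=y-p_s$.

In both cases, $p_{s+1}$ ranges over a subinterval of $[B_s-\omega_s,A_s]$ of length
$(\lambda-\rho)^++\omega_s$. The hypotheses therefore hold at $s+1$, with a length that does not
depend on $A$ or $B$. The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}(i)]
Let $[\lo u_k,\hi u_k]$ and $[B_k,A_k]$ be the convex hulls of the values of $u_k$ and $y_k$ under
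$\pi$ on extreme scenarios. Take a scenario attaining $A_k$ and make its demands low from period $k$
on. This shows that $A$ is a ceiling and that $h_k(A_k)\le V$. Symmetrically, $B$ is a floor and
$h_k(B_k-\omega_k-\dots-\omega_{k+\ell})\le V$. The initial conditions of Lemma~\ref{lem:tube} hold
because both endpoints of $P$ occur in extreme scenarios. Apply the lemma and use convexity.
\end{proof}

\subsection{Construction of the Affine Control Law.}

Divide the periods into $N=\lceil n/b\rceil$ blocks $I_i=\{s_i,\dots,t_i\}$ of length $b$, the last
possibly shorter. Put
\[
 \Omega_i=\sum_{t\in I_i}\omega_t,\qquad W_i=\sum_{t\in I_i}w_t,\qquad
 D_i=\sum_{j>i}W_j,\qquad D_i'=\sum_{j>i}(\Omega_j-W_j).
\]
Since $n\le\ell+1$, every window extends at least to period $n$.

A \emph{history} for block $i$ is an extreme choice of $p_1,w_1,\dots,w_{s_i-1}$. Fix two histories
$H_i^0$ and $H_i^1$ for each block; they will be specified in Section~\ref{sec:signals}. For
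$k\in I_i$, let $\hi y_k$ be the largest value of $y_k$ under $\pi$ on extreme continuations of
$H_i^1$. Let $\lo y_k$ be the smallest value on extreme continuations of $H_i^0$. As in the last
proof, $f_k(\hi y_k)\le V$.

We use $6N+2$ \emph{reference scenarios}. Two are initial: the largest $p_1$ followed by low demands,
and the smallest $p_1$ followed by high demands. Each block contributes six more:
\begin{itemize}
\item[(1a)] $H_i^1$, followed by high demands;
\item[(1b)] $H_i^1$, followed by high demands in $I_i$ and low demands afterwards;
\item[(1c)] a continuation of $H_i^1$ that attains $\hi y_{t_i}$ and is low from period $t_i$ on;
\item[(0a)] $H_i^0$, followed by low demands;
\item[(0b)] $H_i^0$, followed by low demands in $I_i$ and high demands afterwards;
\item[(0c)] a continuation of $H_i^0$ that attains $\lo y_{t_i}$ and is high from period $t_i$ on.
\end{itemize}
Let $\Gamma_k$ and $\Pi_k$ be the largest values of $c_k(u_k)$ and $h_k(x_k)$ under $\pi$ on the
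reference scenarios. Then
\begin{equation}\label{eq:ref}
 \sum_k(\Gamma_k+\Pi_k)\le(6N+2)V .
\end{equation}
For $k\in I_i$, let $[\lo u_k,\hi u_k]$ be the convex hull of the orders $u_k$ of $\pi$ on all
reference scenarios and all extreme continuations of $H_i^0$ and $H_i^1$. With these intervals,
$\hi y$ is a ceiling and $\lo y$ is a floor on each block.

\subsubsection{Two Policies for Each Block.}

Let $A^i_k$ be the largest position $y_k$ of $\pi$ among the initial low scenario and the scenarios
(1c) and (0a) of the blocks before $i$. All of these are low from period $s_i-1$ on, so $A^i$ is a
ceiling from that period on. Symmetrically, the initial high scenario and the earlier scenarios (0c)
and (1a) define a floor $B^i$. Our policy will enter block $i$ with
\begin{equation}\label{eq:inv}
 y_{s_i-1}\in[B^i_{s_i-1},A^i_{s_i-1}],
\end{equation}
which holds for $i=1$.

Fix $i$ and write $s=s_i$. For $k\in I_i$, let $y_k^0$ and $y_k^1$ be the positions of $\pi$ on (0a)
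and (1a), and let $\Sigma_k=\omega_s+\dots+\omega_{k-1}$. By \eqref{eq:dyn}, $y^1+\Sigma$ is a ceiling
and $y^0-\Sigma$ is a floor. Hence each of the following tubes consists of a floor and a ceiling:
\begin{align*}
 \mathcal T^0_k&=\big[\min\{B^i_k,\ \max\{\lo y_k,\,y^0_k-\Sigma_k\}\},\ \ \max\{A^i_k,\,y_k^0\}\big],\\
 \mathcal T^1_k&=\big[\min\{B^i_k,\,y^1_k\},\ \ \max\{A^i_k,\ \min\{\hi y_k,\,y_k^1+\Sigma_k\}\}\big].
\end{align*}
They are nonempty, since they contain $y_k^0$ and $y_k^1$, respectively. Apply Lemma~\ref{lem:tube}
to both, with the same initial interval $[B^i_{s-1}-\omega_{s-1},A^i_{s-1}]$. Its initial conditions
hold because $A^i$ is a ceiling and $B^i$ is a floor. Let $Y_k^0$ and $Y^1_k$ be the resulting
positions, viewed as affine functions of $p_s$ and the demands. The gains are equal, so
\[
 Y_k^1=Y_k^0+\delta_k
\]
for constants $\delta_k$. With $\delta_{s-1}=0$, the two orders differ by $\delta_k-\delta_{k-1}$.

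\subsubsection{Blending the Two Policies.}

A \emph{signal} for block $i$ is either the constant $0$ or one of the functions $W_j/\Omega_j$ with
$j<i$. Signals are affine, take values in $[0,1]$, and are known when the block starts. Choose a
signal $\theta(r)$ for each $r>0$, piecewise constant in $r$, and define
\begin{equation}\label{eq:blend}
 y_k=Y_k^0+\int_0^{\delta_k^+}\theta(r)\,dr\qquad(k\in I_i).
\end{equation}
This policy is affine. Its order differs from that of $Y^0$ by the integral of $\theta$ from
$\delta_{k-1}^+$ to $\delta_k^+$, which lies between $0$ and $\delta_k-\delta_{k-1}$. The order is
therefore in $[\lo u_k,\hi u_k]$. Also, $y_k$ lies between $Y_k^0$ and $Y^1_k$. At $k=t_i$ both tubes
are contained in $[B^{i+1}_k,A_k^{i+1}]$. This gives \eqref{eq:inv} for the next block and, after the
last block, the terminal constraint.

To bound the inventory cost, let $\hat Y_k$ be the maximum of $Y_k^1$ over the initial interval and
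the demands. Put
\[
 \varphi_k(r)=\big(f_k(\hat Y_k-r)-\Pi_k\big)^+\qquad(r\ge0).
\]
Both $A_k^i$ and $y_k^0$ are values of $x_k$ on reference scenarios, so $f_k$ is at most $\Pi_k$ at
both. The ceiling of $\mathcal T^1$ then gives
\begin{equation}\label{eq:phi}
 \varphi_k(r)\le f_k(\hi y_k-r)\le V .
\end{equation}
In particular, $\varphi_k$ is finite, continuous, convex and nonincreasing. It vanishes at
$\delta_k^+$, because $f_k(Y_k^0)\le\Pi_k$ always. It also vanishes at $\Omega_i$, because
$y_k^1+\Sigma_k-\Omega_i$ is the value of $x_k$ on (1b). Let $\psi_k$ be the symmetric function,
defined from $g_k$ and the minimum of $Y^0_k$. Finally, let
\[
 \err_i(\theta,r)=\theta\cdot\one[D_i<r]+(1-\theta)\cdot\one[D_i'<r],
\]
which is nondecreasing in $r$. It charges for a high forecast followed by nearly minimal demand, and
for a low forecast followed by nearly maximal demand.

\begin{lemma}\label{lem:blend}
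Under \eqref{eq:blend}, for every scenario and every $k\in I_i$,
\[
 h_k(x_k)\le\Pi_k+\int_0^{\Omega_i}\err_i(\theta(r),r)\,\big(|\varphi_k'(r)|+|\psi_k'(r)|\big)\,dr .
\]
\end{lemma}

\begin{proof}
If $\delta_k\le0$, then $Y^1_k\le y_k=Y_k^0$, so both $f_k(x_k)$ and $g_k(x_k)$ are at most $\Pi_k$.
Otherwise, let $\epsilon=\min\{\delta_k,\Omega_i\}$. We have
\[
 x_k\le y_k-D_i\le\hat Y_k-D_i-\int_0^{\delta_k}(1-\theta(r))\,dr .
\]
If $D_i\ge\epsilon$, then $f_k(x_k)\le\Pi_k$. If $D_i<\epsilon$, put
$v=\int_{D_i}^\epsilon(1-\theta)$, so that $f_k(x_k)\le\Pi_k+\varphi_k(D_i+v)$. Since $|\varphi_k'|$
is nonincreasing and $0\le1-\theta\le1$,
\[
 \int_{D_i}^\epsilon(1-\theta)\,|\varphi_k'|\ \le\ \int_{D_i}^{D_i+v}|\varphi_k'|
 \ =\ \varphi_k(D_i)-\varphi_k(D_i+v).
\]
As $\varphi_k(D_i)=\int_{D_i}^\epsilon|\varphi_k'|$, we get
$\varphi_k(D_i+v)\le\int_{D_i}^\epsilon\theta\,|\varphi_k'|$. The bound on $g_k(x_k)$ is symmetric,
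and \textbf{P3} completes the proof.
\end{proof}

\subsection{Choice of the Histories and Signals.}\label{sec:signals}

The next lemma formalizes the observation of Section~\ref{sec:prelim}: misleading a later forecast
cancels the damage done by an earlier one.

\begin{lemma}\label{lem:count}
Let $i_1<\dots<i_q$ be blocks, and let $r_1,\dots,r_q\ge0$ satisfy $r_a\le2\Omega_{i_c}$ whenever
$a<c$. Put $\theta_1=0$, and $\theta_a=W_{i_{a-1}}/\Omega_{i_{a-1}}$ for $a>1$. On every scenario,
\[
 \sum_{a=1}^q\err_{i_a}(\theta_a,r_a)\le8 .
\]
\end{lemma}

\begin{proof}
Consider $\sum_a\theta_a\one[D_{i_a}<r_a]$, and let $a$ be the first index whose indicator is
nonzero, if there is one. Terms $a$ and $a+1$ are at most $1$ each. The later terms sum to at most
\[
 \sum_{c>a}\frac{W_{i_c}}{\Omega_{i_c}}\le\frac{2D_{i_a}}{r_a}<2 .
\]
The same argument bounds $\sum_a(1-\theta_a)\one[D'_{i_a}<r_a]$ by $4$.
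\end{proof}

\subsubsection{General Ordering Costs.}

\begin{proof}[Proof of Proposition~\ref{prop:short}(ii)]
Take $H_i^0=H_i^1=H_i$, with $H_1$ arbitrary. Let $\gamma_i$ be the largest single ordering cost of
$\pi$ in block $i$ over the extreme continuations of $H_i$. Let $H_{i+1}$ be an extension of $H_i$
that attains it. All the $\gamma_i$ are then incurred on one scenario, so $\sum_i\gamma_i\le V$. For
$k\in I_i$, convexity gives $c_k\le\Gamma_k+\gamma_i$ on $[\lo u_k,\hi u_k]$. Our ordering costs thus
total at most $\sum_k\Gamma_k+bV$.

Let $R=2+\log_2\kappa$. Define the depth of a full-length block as the largest length of a
subsequence of full-length blocks that ends in it, and in which each $\Omega$ is less than half of
the preceding one. For full-length blocks $j<i$ we have $\Omega_j\le\kappa\Omega_i$, so the depth is
at most $1+\log_2\kappa$. If the two blocks have equal depth, then $\Omega_j\le2\Omega_i$. Group the
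blocks by depth, and put a shorter last block in a group of its own. There are at most $R$ groups.

In each group, use the signals of Lemma~\ref{lem:count}, independently of $r$, and apply that lemma
with $r_a=\Omega_{i_a}$. By \eqref{eq:phi}, the integrals of $|\varphi_k'|$ and $|\psi_k'|$ are at
most $V$. The proof of Lemma~\ref{lem:blend} bounds $f_k(x_k)$ by the $\varphi_k$ term alone and
$g_k(x_k)$ by the $\psi_k$ term alone, so
\[
 h_k(x_k)\le\Pi_k+V\err_i(\theta,\Omega_i)\qquad(k\in I_i).
\]
Together with \eqref{eq:ref}, this bounds the total cost by $(6N+2+b+8Rb)V$. If $R\ge n$, part (i)
already gives the claim. Otherwise, take $b=\lceil\sqrt{n/R}\,\rceil$. Then $b\le2\sqrt{n/R}$ and
$N\le\sqrt{nR}+1$, so the cost is at most $(24\sqrt{nR}+8)V\le32\sqrt{nR}\,V$.
\end{proof}

\subsubsection{Arbitrary Widths without Ordering Costs.}

Without ordering costs, the histories can be used to account for the inventory costs at all scales
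at once.

\begin{proof}[Proof of Proposition~\ref{prop:short}(iii)]
For $r\ge0$, let $\Phi_0(r)=0$ and
\[
 \Phi_i(r)=\max\ \sum_{k\le t_i}f_k\big(y_k-w_k-\dots-w_{t_i}-r\big),
\]
where the maximum is over extreme scenarios and the positions are those of $\pi$. This function is
nonincreasing in $r$. Continuing a scenario with low demands shows that $\Phi_{i-1}\le\Phi_i\le V$.

Let $H_i^1$ attain $\Phi_{i-1}(2\Omega_i)$, and choose $H_i^0$ symmetrically. For $k\in I_i$, take a
continuation of $H_i^1$ that attains $\hi y_k$ and is low from period $k$ on. Its demand in block $i$
is at most $\Omega_i$. Using \eqref{eq:phi}, we obtain
\begin{equation}\label{eq:pot}
 \Phi_i(r)\ \ge\ \Phi_{i-1}(2\Omega_i)+f_k(\hi y_k-r)\ \ge\ \Phi_{i-1}(2\Omega_i)+\varphi_k(r)
 \qquad(0\le r\le\Omega_i).
\end{equation}

Fix a distribution $\mu$ on the extreme scenarios. For each block $i$ and each $r$, choose the signal
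that minimizes $\E_\mu\err_i(\theta,r)$, and call the minimum $E_i(r)$. This is nondecreasing in $r$.
The signal can be taken constant between consecutive values that $D_i$ and $D_i'$ assume on extreme
scenarios. The resulting policy thus belongs to a finite family that does not depend on $\mu$.

Let $r_i(\tau)=\sup\{r\in[0,\Omega_i]:\Phi_i(r)\ge\tau\}$, with $\sup\emptyset=0$. The function
$\varphi_k$ is strictly decreasing where it is positive. There we substitute
$\tau=\Phi_{i-1}(2\Omega_i)+\varphi_k(r)$. By \eqref{eq:pot}, $r\le r_i(\tau)$ and $\tau\le V$, so
\begin{equation}\label{eq:subst}
 \int_0^{\Omega_i}E_i(r)\,|\varphi_k'(r)|\,dr\ \le\
 \int_0^V\one[\Phi_{i-1}(2\Omega_i)<\tau]\;E_i(r_i(\tau))\,d\tau .
\end{equation}
Fix $\tau$, and consider the blocks with $\Phi_{i-1}(2\Omega_i)<\tau$. If $j<i$ are two of them, then
$\Phi_j(2\Omega_i)<\tau$, and hence $r_j(\tau)\le2\Omega_i$. By Lemma~\ref{lem:count} and the
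minimality of $E_i$, the sum of $E_i(r_i(\tau))$ over these blocks is at most $8$. The left side of
\eqref{eq:subst}, summed over all periods, is therefore at most $8bV$. The same holds for $\psi_k$.
By Lemma~\ref{lem:blend} and \eqref{eq:ref}, the expected cost under $\mu$ is at most
$(6N+2+16b)V$.

As $\mu$ was arbitrary, the minimax theorem for finite games gives a mixture of these policies whose
expected cost obeys the same bound on every extreme scenario. The mean of the mixture is a feasible
affine policy. By convexity and \textbf{P2}, it obeys the bound on all scenarios. For
$b=\lceil\sqrt n\,\rceil$ we have $N\le b$, and the cost is at most $(22\sqrt n+24)V$. This is at most
$32\sqrt n\,V$ when $n\ge6$. For $n\le5$, part (i) suffices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}.}

There is nothing to prove if $\Jopt=\infty$. Otherwise, take any policy with worst-case cost
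$J<\infty$. Apply Lemma~\ref{lem:local}, and then Proposition~\ref{prop:short} to each epoch. The
policy for epoch $e$ ends in $P_{e+1}$, at a position that is affine in the earlier demands. These
policies therefore concatenate to a feasible affine policy. Since $n\le\ell+1$ and
$\sum_eV_e\le8J$, parts (ii) and (iii) hold with $J$ in place of $\Jopt$. For part (i), use the
constant $V_e$ as the affine bound on each cost term of epoch $e$. These constants sum to at most
$16(\ell+1)J$. Finally, let $J$ decrease to $\Jopt$. \qed

\section{Conclusions. Future Directions.}\label{sec:concl}

Immediate delivery is essential to the optimality of affine policies in the one-dimensional model.
For nonnegative convex costs and demand intervals of equal width, a lead time $\ell$ costs affine
policies a factor $\Theta(\sqrt\ell)$ in the worst case, and the AARC a factor $\Theta(\ell)$. The
nonlinear policy behind the first gap is simple: it orders up to a level determined by the last
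demand.

Three questions remain open. We do not know whether the dependence on $\kappa$ in
Theorem~\ref{thm:upper}(ii) is necessary when ordering costs are present. For two-piece newsvendor
costs we have proved only a constant gap, and the worst ratio in that class is undetermined.
Finally, we have no upper bound for polynomial policies that improves with the degree as
Theorem~\ref{thm:lower}(iii) would allow.

\end{document}
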